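# Identifying the Causal Semantic Factor under Unknown Noise: A Sharp Threshold in the Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Causal Semantic Generative model (CSG) of Liu et al. generates an input from a semantic factor $s$ and a variation factor $v$, and a label from $s$ alone. Its identifiability theorem recovers $s$ from one domain, provided that the input noise is known or tends to zero. We show that the labels can determine the noise. For generic mechanisms and a generic prior, every CSG that fits the data is semantic-identified, with no condition on its own noise or prior. This holds for continuous labels, and for softmax labels with $K\ge\dim s+2$ classes. With $K=\dim s+1$ it fails for every prior in the class, already for Gaussian noise. The same threshold governs small noise, where the prior need not be generic. Above the threshold, the identification error improves from $O(\sigma^2)$ to $O(\sigma^3)$, and it is exactly zero for small Gaussian noise.

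## 1 Introduction

A predictor transfers across domains more reliably if it uses the cause of the label, and not a factor that is merely correlated with it. Liu et al. [1] formalized this with the CSG. They proved that fitting a single training domain identifies the semantic factor, and derived their guarantees for out-of-distribution prediction from this fact.

Their theorem needs one of two conditions on the additive input noise. Either its variance tends to zero, and identification is asymptotic. Or its characteristic function is almost everywhere nonzero and *the learned model uses the true noise law* [1, Appx. A.2]. A learner rarely has this law. Without it, part of the noise can be absorbed into the latent variables, which can mix $v$ into the learned $s$.

We show that the missing edge $v\to y$ can prevent this. As a function of the noiseless input, the conditional law of the label has rank at most $k=\dim s$. A wrong noise law blurs or sharpens this function. If the label laws form a curved family, that raises the rank. Our contributions are as follows.

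- We prove exact single-domain identifiability with unknown noise of any size, for generic priors (Thm. 5). The learned noise law is arbitrary. To our knowledge, this is the first such result for nonparametric mechanisms with a categorical label.
- For every prior in the class, we improve the small-noise error by one order. For small Gaussian noise of unknown covariance we obtain exact identification (Thm. 6).
- For softmax labels, both results hold for generic mechanisms when $K\ge k+2$, and both fail when $K=k+1$ (Thm. 7).

## 2 Related Work

**Identifiable representations.** The deconvolution step in [1] follows Khemakhem et al. [2], where the noise law is also fixed. Other guarantees for semantic or content factors use several domains [3, 4] or paired views [5]. We use one domain and one input per label.

**Unknown noise.** Gassiat, Le Corff and Lehéricy [6] identify a signal with two dependent blocks under unknown noise, when its Laplace transform is entire of order below two. Hälvä et al. [7] allow order below three, under a non-Gaussianity condition. A prior on $\mathbb R^d$ with bounded log-density gradient has at least exponential tails, so neither result applies to the class studied here. Zheng et al. [8] allow general noise, but require three conditionally independent blocks of measurements.

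**Errors in variables.** Schennach and Hu [9] study identification without side information for a scalar regressor and a response with additive error. Ben-Moshe [10] treats linear regression on several regressors, and notes that a nonlinear multivariate extension would be new. Küchenhoff [11] treats parametric logistic regression with normal errors. In our setting the regressor is multivariate, the regression function is nonparametric, and the noise coordinates may be dependent.

**Tools.** We use an observation of Flanders [12] on spaces of matrices of bounded rank. The separated clusters in our category argument adapt an idea behind the genericity of indecomposable distributions [13]. The small-noise expansion is classical [14] and is also used in [1].

## 3 The Causal Semantic Generative Model with Unknown Noise

Fix $1\le k<d$.

**Definition 1 (CSG).** A CSG draws $(s,v)\in\mathbb R^k\times\mathbb R^{d-k}$ from a prior $\pi$ and generates
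$$x=f(s,v)+\varepsilon,\qquad \varepsilon\sim\mu .$$
The label is either $y\sim\mathrm{Cat}(g(s))$ on $K$ classes, or $y=g(s)+\nu$. The sources of randomness are independent. The map $f$ is a bijection of $\mathbb R^d$, $g$ is injective, and $f$, $F:=f^{-1}$ and $g$ have bounded continuous derivatives of orders one to three.

Unprimed symbols refer to the ground truth $p$, and primed symbols to a learned CSG $p'$. A superscript $\mathcal S$ selects the first $k$ coordinates. We write $\rho=f_\#\pi$, and say that $p'$ *fits* if $p'(x,y)=p(x,y)$.

**Definition 2 (semantic-identification [1]).** The model $p'$ is *semantic-identified* if there is a homeomorphism $\Phi$ of $\mathbb R^d$ such that $\Phi^{\mathcal S}$ does not depend on $v$, and
$$\Phi_\#\pi=\pi',\qquad p(x|s,v)=p'(x|\Phi(s,v)),\qquad p(y|s)=p'(y|\Phi^{\mathcal S}(s)).$$

### 3.1 The Priors

Let $\mathcal P_L$ be the set of probability densities on $\mathbb R^d$ whose weak derivatives satisfy $|\partial^\alpha\pi|\le L\pi$ for $|\alpha|=1,2$. It is convex and complete in the $L^1$ metric. Its members are positive and uniformly bounded.

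The union over $L$ consists of the densities whose logarithm has bounded first and second derivatives. This is how we read the prior condition of [1] on $\mathbb R^d$, where $\log\pi$ itself cannot be bounded. By the change of variables formula, $f_\#\mathcal P_L\subset\mathcal P_{L'}$ for some $L'$, and $F_\#\mathcal P_1\subset\mathcal P_{L_0}$ for some $L_0=L_0(f)$.

### 3.2 The Label Map

We summarize the label by bounded features $\chi(y)\in\mathbb R^N$ whose first coordinate is $1$.

- For a categorical label, the other coordinates are the indicators of the classes $2,\dots,K$.
- For a continuous label, they are $\cos\omega y_a$ and $\sin\omega y_a$, for each coordinate $a$ and for two frequencies $\omega$ with irrational ratio. We take the frequencies so small that $\mathbb E e^{i\omega\nu_a}\ne0$ for the true $\nu$.

Define
$$\gamma(s)=\mathbb E[\chi(y)|s],\qquad H=\gamma\circ F^{\mathcal S},$$
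and define $\gamma',H'$ with the same $\chi$. Both $DH$ and $DH'$ have rank at most $k$. If $p'$ fits, then
$$(H\rho)*\mu=(H'\rho')*\mu'. \tag{1}$$

The map $\gamma$ is injective. By the constant rank theorem, the *regular* points, where $\operatorname{rank}D\gamma=k$, form a dense open set. Let $V(s)$ be the column space of $[\gamma(s),D\gamma(s)]$. We call $\gamma$ *curved* if the image of every nonempty open set spans at least $k+2$ dimensions.

A *softmax label* has $g_j(s)\propto\exp(a_j\cdot s+b_j)$, where the $a_j$ are distinct and affinely span $\mathbb R^k$. The spanning condition is the injectivity of $g$, and it forces $K\ge k+1$.

## 4 Theory

Some condition on $f$ is needed. If $f$ is the identity and $\mu$ is standard Gaussian, noise in a $v$-coordinate can be moved into any prior without changing the data. We use a global condition for arbitrary noise and a local one for small noise. Neither involves the prior.

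Let $\mathcal H$ be the set of $C^3$ maps that are locally uniform limits of $H(z_n+\cdot)$ with $|z_n|\to\infty$. For a symmetric matrix $\Delta$, write $\Delta:\nabla^2H=\sum_{ij}\Delta_{ij}\partial_i\partial_jH$.

**Definition 3 (nondegenerate mechanisms).** Condition **(G)** has three parts.

- **(G1)** There are finitely many subspaces $\Lambda\subset\mathbb R^d$, with zero intersection, each with the following property. For every finite $E\subset\mathbb R^d$ there is $G\in\mathcal H$ such that $G(t_1),\dots,G(t_{k+2})$ are linearly independent whenever the $t_j\in E$ are distinct modulo $\Lambda$.
- **(G2)** For every $w\ne0$, some $G\in\mathcal H$ has $\operatorname{rank}[G(0),DG(0),G(w)]=k+2$.
- **(G3)** For every $w\ne0$, some $G\in\mathcal H$ has $\operatorname{rank}[G(0),DG(0),\partial_w^2G(0)]=k+2$.

Condition **(L)** requires, for every symmetric $\Delta\ne0$, a regular $s$ and points $v_0,v_1$ with
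$$\Delta:\nabla^2H(f(s,v_0))-\Delta:\nabla^2H(f(s,v_1))\notin V(s).$$

Let $\mathcal F$ be the set of maps $F$ in Def. 1 that also have bounded continuous fourth derivatives, with the metric $\min(1,\|F-\tilde F\|_{C^4})$. It is a Baire space (Appx. A.1).

**Proposition 4 (when the conditions hold).**

**(i)** For a continuous label, $\gamma$ is always curved. For a softmax label, it is curved if and only if $K\ge k+2$.

**(ii)** Let $\gamma$ be curved, and let $g$ have bounded continuous fourth derivatives. Then (G) holds on a residual subset of $\mathcal F$, and (L) holds on a dense open subset.

**(iii)** Let $k=1$, with a continuous label or a softmax label with $K\ge3$. Suppose that the locally uniform limits of $F^{\mathcal S}(z_n+\cdot)$, $|z_n|\to\infty$, include affine functions whose gradients span $\mathbb R^d$. Then (G) holds.

For example, (iii) covers the softplus network
$$F(z)=\Big(z_1+\sum_{j\ge2}\log(1+e^{z_j}),\ z_2,\dots,z_d\Big). \tag{2}$$

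### 4.1 Identifiability Theory

**Theorem 5 (semantic-identifiability under unknown noise).** Let the true mechanisms satisfy (G).

**(i)** Let $\hat\mu$ be nonzero on a dense set, and let $L\ge L_0(f)$. For every prior in a dense $G_\delta$ subset of $\mathcal P_L$, every CSG that fits is semantic-identified. Nothing is assumed about $\mu'$, $\pi'$ or the learned label noise.

**(ii)** Let $\pi\propto\pi_0e^{\eta}$, where $\pi_0$ belongs to any $\mathcal P_L$ and $\eta$ is a centered Gaussian field with covariance $a^2e^{-|u-u'|^2/b^2}$, for any $a,b>0$. With probability one, the following holds simultaneously for all $\mu,\mu'$ with everywhere finite moment generating functions: every CSG that fits is semantic-identified.

**Remarks.** **(1) (Comparison.)** Part (i) asks less of the true noise than [1] does, and it drops the requirement $\mu'=\mu$. That equality, up to translation, becomes a conclusion. The proof uses only $\operatorname{rank}DH'\le k$ to obtain it. So no CSG with a smaller semantic dimension fits either.

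**(2) (The prior must be generic.)** The mechanism (2) satisfies (G), but it is not identifiable under standard Gaussian noise when $s$ and $v$ are independent (Appx. A.6). Dependence between the factors, which makes transfer difficult, helps identification.

**(3) (Intuition.)** Remote regions of a generic domain act as infinitely many additional domains, and one learned noise law must explain all of them. Part (i) expresses this by category, with an exceptional set that may depend on $\mu$. Part (ii) expresses it by probability, under the logistic Gaussian process law on densities [15]. It allows exponential tails and an arbitrarily small amplitude $a$.

### 4.2 Small-Noise Theory

The next result holds for every prior in the class and does not use remote regions.

**Theorem 6 (small noise).** Fix true mechanisms satisfying (L), a prior in some $\mathcal P_L$, a constant $B$ and a ball $\Omega$. There are $C,c>0$, independent of the input noises, with the following property. Let $p'$ fit, with $\rho'\in\mathcal P_B$ and with the derivatives of $H'$ up to order three bounded by $B$. Let $\Sigma,\Sigma'$ denote the noise covariances.

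**(i)** If both noises are centered and have third absolute moment at most $\sigma^3$, then
$$\|\Sigma-\Sigma'\|+\sup_\Omega|H'-H|\le C\sigma^3 .$$

**(ii)** If both noises are Gaussian and $\|\Sigma-\Sigma'\|\le c$, then $p'$ is semantic-identified.

For a categorical label and $\Phi=F'\circ f$, the difference $H'-H$ records $g'(\Phi^{\mathcal S}(s,v))-g(s)$. Liu et al. bound this by $O(\sigma^2)$, uniformly in space and in terms of the noise variance [1, Appx. B]. Part (i) gains one order on bounded sets. Part (ii) replaces their zero-noise limit by exact identification at a positive noise level.

### 4.3 Sharpness of the Threshold

**Theorem 7 (failure with $k+1$ classes).** Take a softmax label with $K=k+1$, any $f$, any $L\ge L_0(f)$, and $\mu=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. The following hold for all sufficiently small $t>0$.

**(i)** For every $\pi\in\mathcal P_L$, there is a CSG that fits and is not semantic-identified. It has the same $g$, a prior in some $\mathcal P_{L'}$, and noise $\mathcal N(0,\Sigma-tI)$.

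**(ii)** For a dense open set of $\pi\in\mathcal P_L$, its semantic factor $F'^{\mathcal S}(f(s,v))$ depends on $v$.

**(iii)** Fix $\pi$, take $\Sigma=2tI$, and let $t\to0$. These models obey the bounds of Thm. 6 with a fixed $B$, while $\sup_\Omega|H'-H|\ge c\,t$ for some ball $\Omega$ and $c>0$. Thus the order $\sigma^2$ cannot be improved.

## 5 Conclusion and Discussion

A curved family of label laws lets a single generic domain determine the noise, and with it the semantic factor. For softmax labels this takes exactly $\dim s+2$ classes.

Our results concern population distributions, with latent and input space $\mathbb R^d$. They do not cover bounded latent spaces. Theorem 5 relies on tails and does not certify any particular named prior. An explicit criterion on the prior for noise of arbitrary size remains open.

# Appendix

## A Proofs

We begin with three lemmas. The first is essentially the known-noise argument of [1].

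**Lemma 8.** Suppose that $\pi$ has a positive density, $\hat\mu$ is nonzero on a dense set, $p'$ fits, and $\mu'$ is a translate of $\mu$. Then $p'$ is semantic-identified.

*Proof.* Absorb the translation into $f'$, which leaves $p'(x|s,v)$ unchanged. By continuity of Fourier transforms, convolution with $\mu$ is injective on finite signed measures. So the noiseless input and the label have the same joint law in both models, and $\rho=\rho'$.

The conditional label laws are weakly continuous, so they agree at every noiseless input. For $\Phi=F'\circ f$ this gives $p(y|s)=p'(y|\Phi^{\mathcal S}(s,v))$. The map $s'\mapsto p'(\cdot|s')$ is injective, so $\Phi^{\mathcal S}$ does not depend on $v$. The other two identities follow from $f'\circ\Phi=f$. ∎

**Lemma 9 (cf. [12]).** Let $J(t)$ be a $C^1$ curve of matrices with $\operatorname{rank}J(t)\le\operatorname{rank}J(0)$. If $\ell^\top J(0)=0$ and $J(0)c=0$, then $\ell^\top\dot J(0)c=0$.

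*Proof.* Choose bases with $J(0)=\operatorname{diag}(I_r,0)$. For $i,j>r$, the minor on the rows $1,\dots,r,i$ and columns $1,\dots,r,j$ equals $t\dot J_{ij}(0)+o(t)$, and it vanishes. ∎

Let $\mathcal R_B$ be the set of $C^1$ maps $G:\mathbb R^d\to\mathbb R^N$ with $G_1\equiv1$, $\operatorname{rank}DG\le k$, and $|G|,\|DG\|,\operatorname{Lip}(DG)\le B$. It is translation invariant and compact in $C^1_{\rm loc}$. Every $H'$, and every member of $\mathcal H$, lies in some $\mathcal R_B$.

For fixed $B$, we say that a probability measure $\lambda$ *explains* a vector measure $\mathsf D$ if
$$\mathsf D=(G'q)*\lambda\quad\text{for some }G'\in\mathcal R_B\text{ and some probability measure }q.$$
This property is unchanged when $\lambda$ is translated.

**Lemma 10.** Let $\lambda_n$ explain $\mathsf D_n$, with $\mathsf D_n\to\mathsf D$ in total variation. Then suitable translates of the $\lambda_n$ are tight. If $\lambda_n\to\lambda$ weakly, then $\lambda$ explains $\mathsf D$.

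*Proof.* Write $\mathsf D_n=(G_n'q_n)*\lambda_n$, and take independent $U\sim q_n$ and $W,W'\sim\lambda_n$. Both $U+W$ and $U+W'$ are tight, hence so is $W-W'$. By the symmetrization inequality, $W$ minus its coordinatewise median is tight.

If $\lambda_n\to\lambda$, then $U=(U+W)-W$ is tight. Pass to a subsequence along which $q_n$ and $G_n'$ converge, and take the limit. ∎

### A.1 Proof of Proposition 4

**(i)** For a continuous label, $|\gamma|$ is constant. At a regular $s$, the vectors of $V(s)$ with first coordinate $1$ form the affine tangent space. This space meets the sphere only at $\gamma(s)$. So $\gamma(s')\notin V(s)$ for $s'\ne s$, and $\gamma$ is curved.

For a softmax label, the functions $e^{a_j\cdot s}$ are linearly independent on every open set. So the image of an open set spans exactly $K$ dimensions.

**(ii)** By Hadamard's theorem, a $C^1$ map of $\mathbb R^d$ with bounded inverse Jacobian is a diffeomorphism. Thus $\mathcal F$ is open in the complete space of maps with bounded continuous derivatives of orders one to four, and it is a Baire space.

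Curvedness has two consequences.

- The preimage under $\gamma$ of a subspace of dimension at most $k+1$ is nowhere dense.
- Every nonempty open set contains a regular $s$ with a vector $\ell\perp V(s)$ such that $S:=\nabla^2(\ell\cdot\gamma)(s)\ne0$. Otherwise, on some ball of regular points all derivatives of the frame $[\gamma,D\gamma]$ would lie in its span, and $V$ would be constant there.

*Openness for (G).* Use only $\Lambda=\{0\}$. The parameters in (G1)–(G3), namely tuples of distinct points and vectors $w\ne0$, range over countably many compact sets. Each rank condition is open jointly in the parameter and in $G\in C^2_{\rm loc}$. So finitely many $G$ serve a compact set of parameters.

If $\tilde F$ is close to $F$, subsequences of the same translations give limits $\tilde G$ that are $C^2$-close to these $G$. They are $C^3$ by the bound on fourth derivatives. Each compact set of parameters therefore defines an open subset of $\mathcal F$. It remains to show that the intersection of these subsets is dense.

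*Density for (G).* Choose $z_n=f(0,v_n)$ so that the balls $B(z_n,n)$ are disjoint and $F^{\mathcal S}(z_n+\cdot)\to h$ in $C^3_{\rm loc}$. The derivative $Dh$ has rank $k$.

Take a $C^4$-dense sequence in $\{\beta\in C_c^\infty(\mathbb R^d;\mathbb R^k):\|\beta\|_{C^4}<\delta\}$. In each ball, add to $F^{\mathcal S}$ at most one translate $\beta(\cdot-z_n)$ that is supported in it, using each member of the sequence infinitely often. The new $\mathcal H$ contains $\gamma\circ(h+\beta)$ for all these $\beta$.

By openness, we may therefore adjust the values and first derivatives of $h$ at finitely many points by arbitrary small amounts.

- For (G1), choose the values one at a time, so that each new vector avoids all spans of at most $k+1$ earlier ones.
- For (G2), make $h(0)$ regular, and then arrange $\gamma(h(w))\notin V(h(0))$.
- For (G3), move $h(0)$ to a point with $S\ne0$. Then $\ell\cdot\partial_w^2G(0)=(Dh(0)w)^\top S\,Dh(0)w$, which can be made nonzero.

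*Condition (L).* Openness follows from compactness of the unit sphere of matrices $\Delta$. For density, fix $s,\ell,S$ as above. On the fibre $\{F^{\mathcal S}=s\}$ we have $\nabla^2(\ell\cdot H)=A^\top SA$, where $A=DF^{\mathcal S}$.

For $\Delta\ne0$, the polynomial $A\mapsto\Delta:A^\top SA$ is nonconstant, as rank-one matrices $A$ show. So $A\mapsto A^\top SA$ maps no open set into an affine hyperplane of symmetric matrices. Perturb $A$ at $1+d(d+1)/2$ points of the fibre, keeping the values of $F$ there, until these Hessians affinely span the symmetric matrices. Then (L) holds.

**(iii)** Let $A_1,\dots,A_d$ be spanning gradients. Translating the sequences shows that $z\mapsto\gamma(A_i\cdot z+b)$ belongs to $\mathcal H$ for every $b$. Choose $b$ regular and $\Lambda_i=A_i^\perp$. It suffices to check three facts:

- any three distinct values of $\gamma$ are linearly independent;
- $\gamma(b+u)\notin V(b)$ for $u\ne0$;
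- $\partial^2\gamma(b)\notin V(b)$.

For a continuous label, three points of a sphere are not collinear. The second fact was shown in (i). If the third failed, $\partial^2\gamma(b)$ would be a multiple of $\partial\gamma(b)$, which is orthogonal to $\gamma(b)$. But $\gamma\cdot\partial^2\gamma=-|\partial\gamma|^2\ne0$.

For a softmax label, the facts reduce to the linear independence, on three distinct values of $a$, of each of the triples
$$(e^{au_1},e^{au_2},e^{au_3}),\qquad(1,a,e^{au}),\qquad(1,a,a^2).$$
This follows from Rolle's theorem. ∎

### A.2 A Rigidity Lemma

**Lemma 11.** Assume (G), and let $\hat\mu$ be nonzero on a dense set. If $\lambda$ explains $(G\psi)*\mu$ for all $G\in\mathcal H$ and $\psi\in\mathcal P_1$, then $\lambda$ is a translate of $\mu$.

*Proof.* **Step 1: the quotient of the noises is a distribution of order at most two.**

Let $\psi_0\propto\exp(-\frac14\sqrt{1+|z|^2})$. It satisfies $|\partial^\alpha\psi_0|\le\psi_0/2$ for $|\alpha|=1,2$, every higher derivative is $O(\psi_0)$, and $\hat\psi_0$ is analytic. The first coordinate of the hypothesis gives $\hat\psi_0\hat\mu=\hat q\hat\lambda$, so $\hat\lambda$ is nonzero on a dense set.

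Hence for $\varphi\in L^1$ there is at most one finite signed measure $T\varphi$ with
$$(T\varphi)*\lambda=\varphi*\mu .$$
On its domain, $T$ is linear, commutes with translations and preserves total mass. It is defined and positive on $\mathcal P_1$.

Put $\|\varphi\|_*=\max_{|\alpha|\le2}\sup|\partial^\alpha\varphi|/\psi_0$. If $\|\varphi\|_*\le1/4$, then $\psi_0\pm\varphi$ are positive multiples of members of $\mathcal P_1$. So $T\varphi$ is defined whenever $\|\varphi\|_*<\infty$, and
$$|T\varphi|\le4\|\varphi\|_*\,T\psi_0. \tag{3}$$

For $\varphi=\psi_0$ or $\varphi\in C_c^\infty$, the function $(i\xi)^\alpha\widehat{T\varphi}=\widehat{T\partial^\alpha\varphi}$ is bounded for every $\alpha$. Thus $T\varphi$ is a smooth function that vanishes at infinity. By (3), $\tau(\varphi):=(T\varphi)(0)$ is a distribution of order at most two, and
$$(T\varphi)(x)=\tau(\varphi(\cdot+x)).$$
By mollification and (3), this formula extends to $\varphi\in C_c^2$. Since $T$ preserves mass, $\tau\ne0$.

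**Step 2: a linear space of matrices of low rank.**

For $c=(c_0,\vec c)\in\mathbb R^{1+d}$, let $D_c=c_0+\vec c\cdot\nabla$ and $\tau_c=\tau\circ D_c$. For $G\in\mathcal H$ and $\varphi\in C_c^\infty$, define the $N\times(d+1)$ matrix $J_G(\varphi)$ by
$$J_G(\varphi)c=\tau_c(G\varphi).$$
Its columns are the value and first derivatives of $T(G\varphi)$ at $0$.

For small $t$, the hypothesis gives $G'_t\in\mathcal R_B$ with
$$T(G\psi_0)+t\,T(G\varphi)=G_t'\,T(\psi_0+t\varphi).$$
The value and first derivatives of the right side at $0$ lie in the column space of $[G_t'(0),DG_t'(0)]$. That space has dimension at most $k+1$. So the minors of size $k+2$ formed from the left side vanish for small $t$. They are polynomials in $t$, and their coefficients of $t^{k+2}$ give
$$\operatorname{rank}J_G(\varphi)\le k+1 .$$

Let $J$ have maximal rank in the linear space $J_G(C_c^\infty)$, and let $Jc=0$ and $\ell^\top J=0$. Lemma 9, applied to $J+tJ_G(\varphi)$, gives
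$$\tau_c\big((\ell\cdot G)\varphi\big)=0. \tag{4}$$
By density this holds for all $\varphi\in C_c^3$. We may therefore divide by $\ell\cdot G$ where it is nonzero, so $\ell\cdot G$ vanishes on $\operatorname{supp}\tau_c$. Varying $\ell$, we obtain
$$G(\operatorname{supp}\tau_c)\subset\operatorname{im}J\qquad(c\in\ker J). \tag{5}$$

**Step 3: $\tau$ has finite support.**

We first note the following.

(∗) *If $c\ne0$ and $z+\mathbb R\vec c$ has positive distance from $\operatorname{supp}\tau_c$, then $z\notin\operatorname{supp}\tau$.*

This is clear if $\vec c=0$. Otherwise take $\varphi$ supported near $z$. The function $u(r)=(T\varphi)(r\vec c)$ solves $\dot u+c_0u=0$ on $\mathbb R$ and vanishes at both ends. So $\tau(\varphi)=u(0)=0$.

Fix a subspace $\Lambda$ from (G1). Let $\mathcal W$ be the subspace of those $c$ for which $\operatorname{supp}\tau_c$ is finite modulo $\Lambda$. Each $N_t=\{c:t\notin\operatorname{supp}\tau_c\}$ is also a subspace.

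For a finite set $E_0$, we have $\bigcap_{t\notin E_0+\Lambda}N_t\subset\mathcal W$. By finite dimensionality, finitely many $t$ give the same intersection. Repeating this, we obtain finite sets $E_1,\dots,E_{k+2}$, pairwise disjoint modulo $\Lambda$, such that $\operatorname{supp}\tau_c$ meets every $E_j$ whenever $c\notin\mathcal W$.

Choose $G$ by (G1) for their union. By (5), every $J$ of maximal rank has $\ker J\subset\mathcal W$. This kernel is nonzero because $d>k$.

Suppose that $\mathcal W=\mathbb Rc$. Matrices of maximal rank are dense in $J_G(C_c^\infty)$, so $J_G(\varphi)c=0$ for all $\varphi$. The first row gives $\tau_c=0$, and (∗) gives $\tau=0$, a contradiction. Hence $\dim\mathcal W\ge2$.

Let $Z$ be a finite union of cosets of $\Lambda$ that contains $\operatorname{supp}\tau_c$ for all $c\in\mathcal W$, and let $z\notin Z$. Consider the map $c\mapsto\vec c\bmod\Lambda$ on $\mathcal W$.

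- If it has a kernel, take a nonzero $c$ in the kernel.
- Otherwise its image has dimension at least two. Take $c\ne0$ so that the projection of $z+\mathbb R\vec c$ misses the finite set $Z/\Lambda$.

In both cases (∗) applies. So $\operatorname{supp}\tau$ is finite modulo each $\Lambda$. These subspaces have zero intersection, so the support is finite. Therefore
$$\tau(\varphi)=\sum_{t\in\operatorname{supp}\tau}Q_t(\partial)\varphi(t),$$
with nonzero polynomials $Q_t$ of degree at most two. In particular, $\operatorname{supp}\tau_c=\operatorname{supp}\tau$ for every $c\neq0$.

**Step 4: the support is one point.**

Translate $\lambda$ so that $0\in\operatorname{supp}\tau$. Let $m=\deg Q_0$, and let $Q$ be the homogeneous part of $Q_0$ of degree $m$. Take any $G\in\mathcal H$ for which the column space $V_G$ of $[G(0),DG(0)]$ has dimension $k+1$.

Let $Q(\zeta)\ne0$. Take $\varphi$ equal to $(\zeta\cdot z)^m/m!$ near $0$ and to zero near the other support points, and put $J=J_G(\varphi)$. Leibniz's rule gives
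$$Jc=\big(c_0Q(\zeta)+r\cdot\vec c\big)G(0)+DG(0)M\vec c,\qquad M=Q(\zeta)I+\nabla Q(\zeta)\zeta^\top, \tag{6}$$
for some vector $r$. By Euler's identity, $\det M=(m+1)Q(\zeta)^d\ne0$.

Thus $\operatorname{im}J=V_G$, and $J$ has maximal rank. By (5), $G(\operatorname{supp}\tau)\subset V_G$. Condition (G2) now forces $\operatorname{supp}\tau=\{0\}$.

**Step 5: no derivatives occur.**

Suppose that $m\in\{1,2\}$, and keep $G$ as in Step 4. Take $\ell\perp V_G$ and $0\ne n\in\ker DG(0)$, and put $\Theta=\nabla^2(\ell\cdot G)(0)$. Lemma 9, applied to $DG$ along the coordinate axes, gives $\Theta n=0$.

Let $Q(\zeta)(n\cdot\zeta)\ne0$ and $b=\nabla Q(\zeta)$. By (6), there is $c\in\ker J$ with $M\vec c=n$. Multiplying this equation by $\zeta^\top$ and by $\Theta$ gives
$$\vec c\cdot\zeta=\frac{n\cdot\zeta}{(m+1)Q(\zeta)}\ne0,\qquad Q(\zeta)\,\Theta\vec c=-(\vec c\cdot\zeta)\,\Theta b. \tag{7}$$

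The function $\ell\cdot G$ and its gradient vanish at $0$. Apply (4) to a test function equal to $(\xi\cdot z)^{m-1}$ near $0$. With the constant $\kappa=\Theta:\nabla^2Q$, we get
$$2\,\vec c^{\,\top}\Theta\nabla Q(\xi)+\kappa\,\vec c\cdot\xi=0\qquad\text{for all }\xi. \tag{8}$$
Taking $\xi=\zeta$ and using (7) gives
$$2\,\nabla Q(\zeta)^\top\Theta\nabla Q(\zeta)=\kappa\,Q(\zeta). \tag{9}$$
By continuity, (9) holds for all $\zeta$.

We claim that $\kappa=0$. This is clear if $m=1$. If $m=2$, write $Q(\xi)=\xi^\top S\xi/2$ with $S$ symmetric. Then (8) and (9) read
$$2S\Theta\vec c+\kappa\vec c=0,\qquad 4S\Theta S=\kappa S .$$
If $\kappa\ne0$, the first equation puts $\vec c$ in the range of $S$. By the second, $S\Theta$ acts on that range as $\kappa/4$. Then $\frac32\kappa\vec c=0$, a contradiction.

Fix a nonzero value $w$ of $\nabla Q$. By (9), $w^\top\Theta w=0$ for every such $G$ and $\ell$. That is, $\partial_w^2G(0)\in V_G$ for every such $G$, which contradicts (G3).

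Hence $m=0$, and $T$ is a multiple of the identity on $C_c^\infty$. The multiple is $1$ because $T$ preserves mass. So $\lambda=\mu$. ∎

### A.3 Proof of the Semantic-Identifiability Thm. 5(i)

An arbitrary learned noise might itself account for remote modes of the data. The next lemma shows that the labels rule this out.

**Lemma 12.** Fix positive weights $\alpha_0,\dots,\alpha_M$ with sum one. Let $z_{0,n}=0$, $|z_{1,n}|\to\infty$, and $|z_{i+1,n}|/|z_{i,n}|\to\infty$ for $i\ge1$. Suppose that $\lambda_n$ explains
$$\sum_{i=0}^M\alpha_i\,\mathsf D_{i,n}*\delta_{z_{i,n}} .$$
Here the first coordinate of each $\mathsf D_{i,n}$ is a probability measure, and $\mathsf D_{i,n}\to\mathsf D_i$ in total variation. Assume that the vectors $\mathsf D_i(\mathbb R^d)$ are not all equal. Then a subsequence of translates of $\lambda_n$ converges weakly to a measure that explains every $\mathsf D_i$.

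*Proof.* Write the mixture as $(G_n'q_n)*\lambda_n$. Take independent $U,U'\sim q_n$ and $W,W'\sim\lambda_n$. Let $I(x)$ be the index of the centre nearest to $x$. We omit $n$ from the centres. For $X=U+W$, the variables $X-z_{I(X)}$ are tight, and $\mathbb P(I(X)=i)\to\alpha_i$.

Given $\delta>0$, choose $R$ with $\mathbb P(|X-z_{I(X)}|>R)\le\delta$ for all $n$. With probability at least $1-4\delta$, the sums
$$U+W,\quad U'+W',\quad U+W',\quad U'+W$$
lie within $R$ of centres $z_a,z_b,z_c,z_e$. Then $|z_a+z_b-z_c-z_e|\le4R$. For large $n$, the separation of scales forces $a=c$ or $a=e$. Hence $|W-W'|\le2R$ or $|U-U'|\le2R$. By independence,
$$\mathbb P(|U-U'|>2R)\;\mathbb P(|W-W'|>2R)\le4\delta .$$

Pass to a subsequence along which both tail probabilities converge at every integer radius. Since $\delta$ is arbitrary, one of the two limiting tails tends to zero. So, after opposite translations of $U$ and $W$, either $U$ or $W$ is tight.

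If $U$ is tight, then $\mathbb P(I(X)\ne I(W))\to0$. By independence,
$$\alpha_i\mathsf D_i(\mathbb R^d)=\mathbb E\big[G_n'(U)1_{\{I(X)=i\}}\big]+o(1)=\alpha_i\,\mathbb E\,G_n'(U)+o(1).$$
All the $\mathsf D_i(\mathbb R^d)$ would be equal, contrary to assumption.

So $W$ is tight. Then $\mathbb P(I(X)\ne I(U))\to0$, and $U-z_{I(U)}$ is tight. Along a further subsequence:

- $\lambda_n\to\lambda$;
- the law of $U-z_i$ given $I(U)=i$ converges to a probability measure $q^i$;
- $G_n'(z_i+\cdot)\to G^i\in\mathcal R_B$.

For $\varphi\in C_c$, the expectation $\mathbb E[G_n'(U)\varphi(X-z_i)]$ converges both to $\alpha_i\int\varphi\,d\mathsf D_i$ and to $\alpha_i\int\varphi\,d((G^iq^i)*\lambda)$. ∎

*Proof of Thm. 5(i).* Let $\operatorname{dist}(\lambda)$ be the infimum of the Lévy–Prokhorov distances between $\mu$ and the translates of $\lambda$. It is weakly continuous and translation invariant. It vanishes exactly on the translates of $\mu$.

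Let $\mathcal E_{B,\epsilon}$ be the set of $\pi\in\mathcal P_L$ for which $(H\rho)*\mu$ is explained, with constant $B$, by some $\lambda$ with $\operatorname{dist}(\lambda)\ge\epsilon$. This set is closed by Lemma 10. We show that its interior is empty.

Choose a dense sequence $(G_i,\psi_i)_{i\ge1}$ in $\mathcal H\times\mathcal P_1$, for the locally uniform and $L^1$ topologies. Put $\mathsf D_i=(G_i\psi_i)*\mu$. By (G2), some $G\in\mathcal H$ is nonconstant. Using densities $\psi_0+\varphi$ as in Step 1 above, we can therefore arrange that $\mathsf D_1(\mathbb R^d)\ne\mathsf D_2(\mathbb R^d)$.

Suppose that $\pi$ is an interior point of $\mathcal E_{B,\epsilon}$, and fix $M\ge2$. For $1\le i\le M$, choose $z_{i,n}$ with $H(z_{i,n}+\cdot)\to G_i$. Passing to a subsequence separately for each $i$, we make the scales separate as in Lemma 12. For a small fixed $\alpha>0$, the priors
$$\pi_n=(1-\alpha)\pi+\frac\alpha M\sum_{i=1}^MF_\#\big[\psi_i(\cdot-z_{i,n})\big]$$
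lie in $\mathcal P_L$ by convexity. They are within $2\alpha$ of $\pi$, so they lie in $\mathcal E_{B,\epsilon}$.

Their data measures have the form in Lemma 12, with
$$\mathsf D_{0,n}=(H\rho)*\mu,\qquad\mathsf D_{i,n}=\big(H(z_{i,n}+\cdot)\psi_i\big)*\mu\to\mathsf D_i .$$
We obtain $\lambda^M$ that explains $\mathsf D_1,\dots,\mathsf D_M$ and has $\operatorname{dist}(\lambda^M)\ge\epsilon$.

Let $M\to\infty$. By Lemma 10, a subsequence of translates of $\lambda^M$ converges to some $\lambda$ that explains every $\mathsf D_i$. By density and Lemma 10 again, $\lambda$ explains $(G\psi)*\mu$ for all $(G,\psi)\in\mathcal H\times\mathcal P_1$. Lemma 11 gives $\operatorname{dist}(\lambda)=0$, whereas continuity gives $\operatorname{dist}(\lambda)\ge\epsilon$. This is a contradiction.

By Baire's theorem, the complement of $\bigcup_{B,j\in\mathbb N}\mathcal E_{B,1/j}$ is a dense $G_\delta$. For a prior in it, (1) forces $\mu'$ to be a translate of $\mu$. Lemma 8 completes the proof. ∎

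### A.4 Proof of the Semantic-Identifiability Thm. 5(ii)

The prior is well defined because $\mathbb E\int\pi_0e^\eta<\infty$.

**Recurrence of the field.** Let $\mathbb B$ be the separable Banach space of continuous functions $\theta$ with $\theta(u)/(1+|u|)\to0$, normed by the supremum of $|\theta(u)|/(1+|u|)$. The suprema of $|\eta|$ over unit cubes have Gaussian tails, so $\eta\in\mathbb B$ almost surely.

The support of a centered Gaussian measure is the common kernel of the functionals of zero variance [16]. Here functionals are given by finite measures. The spectral density is everywhere positive, so a nonzero functional has positive variance. Thus $\eta$ has full support in $\mathbb B$.

The covariance tends to zero, so $\eta$ is mixing. Fix a nonempty open $O\subset\mathbb B$ and a sequence $|u_n|\to\infty$. Let $A$ be the event that $\eta(u_n+\cdot)\notin O$ for all $n\ge n_0$. Mixing gives
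$$\mathbb P(A)\,\mathbb P(\eta\in O)=\lim_n\mathbb P\big(A,\ \eta(u_n+\cdot)\in O\big)=0 .$$
So, almost surely, $\eta(u_n+\cdot)\in O$ for infinitely many $n$.

**Remote regions.** Fix a pair $(G,\psi)$ in a countable dense subset of $\mathcal H\times\mathcal P_1$, with $H(z_n+\cdot)\to G$. Put $u_n=F(z_n)$ and $\rho_0=f_\#\pi_0$. By Arzelà–Ascoli, we may assume that, locally uniformly,
$$F(z_n+\cdot)-u_n\to F_\infty,\qquad\rho_0(z_n+\cdot)/\rho_0(z_n)\to r .$$
Here $F_\infty$ is a bi-Lipschitz bijection and $\log r$ is Lipschitz.

The function $\theta=\log(\psi/r)\circ F_\infty^{-1}$ is Lipschitz. Multiply it by cutoffs increasing to one, and call the products $\theta_j$. Almost surely there are $n_j\to\infty$ with $\|\eta(u_{n_j}+\cdot)-\theta_j\|_{\mathbb B}<1/j$. For suitable $m_j>0$, we then have
$$\rho(z_{n_j}+z)/m_j\to\psi(z),\qquad\rho(z_{n_j}+z)/m_j\le Ce^{C|z|}. \tag{10}$$
We work on the event where this holds for all the chosen pairs. This event does not involve $\mu$ or $\mu'$.

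**Passing to the limit.** Translate (1) by $-z_{n_j}$ and divide by $m_j$. By (10) and the exponential moments of $\mu$, the left side converges vaguely to $(G\psi)*\mu$. Its first coordinate has density at most $C'e^{C|z|}$.

Let $q_j$ be the translated and rescaled $\rho'$. Choose $R$ with $\mu'(B(0,R))\ge1/2$. Then
$$q_j(B(z,1))\le2\,(q_j*\mu')(B(z,R+1))\le C''e^{C|z|}.$$
Along a subsequence, $q_j\to q$ vaguely and $H'(z_{n_j}+\cdot)\to G'\in\mathcal R_B$.

For $\varphi\in C_c$, the integrals $\int\varphi(z+w)H'(z_{n_j}+z)\,q_j(dz)$ converge for each $w$, and they are uniformly $O(e^{C|w|})$. Dominated convergence in $w\sim\mu'$ gives $(G\psi)*\mu=(G'q)*\mu'$. The first coordinate shows that $q$ is a probability measure.

Thus $\mu'$ explains $(G\psi)*\mu$ for a dense set of pairs, and by Lemma 10 for all pairs. The function $\hat\mu$ is analytic, so it is nonzero on a dense set. Lemmas 11 and 8 finish the proof. ∎

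### A.5 Proof of the Small-Noise Thm. 6

**(i)** We may assume that $\sigma$ is small. By compactness, finitely many triples $(s,v_0,v_1)$ witness (L) for all $\Delta$ of norm one. Enlarge $\Omega$ so that its interior contains the corresponding curves $f(\{s\}\times[v_0,v_1])$.

Let $\bar\rho=\rho*\mu=\rho'*\mu'$. Taylor's formula gives, uniformly in space,
$$\bar\rho=\rho+O(\sigma^2),\qquad\nabla\bar\rho=\nabla\rho+O(\sigma),$$
$$(H\rho)*\mu-H\bar\rho=DH\,\Sigma\nabla\rho+\tfrac12\rho\,\Sigma:\nabla^2H+O(\sigma^3). \tag{11}$$
The same estimates hold for the primed quantities.

Put $e=\sup_\Omega|H'-H|$ and $\Delta=\Sigma-\Sigma'$. Interpolating between $e$ and the bounded third derivatives shows that the first two derivatives of $H'-H$ are $O(e^{1/3})$ on $\Omega$. Subtract the two versions of (11), and use that $\rho$ is bounded below on $\Omega$. This gives, on $\Omega$,
$$H'-H=U_\Delta+O(\sigma^3+\sigma^2e^{1/3}),\qquad U_\Delta:=DH\,\Delta\nabla\log\rho+\tfrac12\Delta:\nabla^2H. \tag{12}$$
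By Young's inequality, $e=O(\|\Delta\|+\sigma^3)$. It remains to prove that $\|\Delta\|=O(\sigma^3)$.

Otherwise there is a sequence of models with $\|\Delta_n\|/\sigma_n^3\to\infty$. Since $\|\Delta_n\|\le2\sigma_n^2$, we have $\sigma_n\to0$. Along a subsequence, $\Delta_n/\|\Delta_n\|\to\Delta$. By (12),
$$(H_n'-H)/\|\Delta_n\|\to U_\Delta\quad\text{uniformly on }\Omega. \tag{13}$$

Take a triple $(s,v_0,v_1)$ for $\Delta$, and a linear map $\Pi:\mathbb R^N\to\mathbb R^k$ with $\Pi D\gamma(s)$ invertible. The maps $\Gamma_n=H_n'\circ f$ converge to $\gamma$ in $C^1$ near $\{s\}\times[v_0,v_1]$. By the implicit function theorem, there are $C^1$ curves $s_n(v)\to s$, for $v\in[v_0,v_1]$, with $s_n(v_0)=s$ and with $\Pi\Gamma_n(s_n(v),v)$ constant.

Along these curves $\operatorname{rank}D\Gamma_n\le k=\operatorname{rank}\Pi D\Gamma_n$, so the two derivatives have the same kernel. Hence $\Gamma_n$ itself is constant along each curve. With $x_i=f(s,v_i)$, (13) gives
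$$\frac{\gamma(s_n(v_1))-\gamma(s)}{\|\Delta_n\|}\to U_\Delta(x_0)-U_\Delta(x_1).$$

Since $D\gamma(s)$ is injective, $s_n(v_1)-s=O(\|\Delta_n\|)$, and the limit lies in $\operatorname{im}D\gamma(s)$. The first term of $U_\Delta$ lies in this space at both points. Therefore $\Delta:\nabla^2H(x_0)-\Delta:\nabla^2H(x_1)\in V(s)$, which contradicts (L).

**(ii)** Translate the data and $f'$ so that both noises are centered. Split $\Delta=\Delta_+-\Delta_-$ into its positive and negative parts. Taking Fourier transforms in (1) shows that
$$(H\rho)*\mathcal N(0,\Delta_+)=(H'\rho')*\mathcal N(0,\Delta_-).$$
The proof of (i) uses the fit only through such an identity. It applies with $\sigma^2=O(\|\Delta\|)$ and yields $\|\Delta\|\le C'\|\Delta\|^{3/2}$. For small $c$ this forces $\Delta=0$, and Lemma 8 applies. ∎

### A.6 Proof of the Sharpness Thm. 7 and of Remark (2)

Let $\phi_t$ be the density of $\mathcal N(0,tI)$. Put $h_j=g_j\circ F^{\mathcal S}$, $\rho_j=h_j\rho$, $\rho_j^t=\rho_j*\phi_t$ and $\rho^t=\rho*\phi_t$.

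**(i)** Each $\log\rho_j$ has a bounded Lipschitz gradient, with constants that depend only on $f,g,L$. In particular,
$$e^{-C|w|}\le\rho_j(x-w)/\rho_j(x)\le e^{C|w|}.$$
It follows that $|\partial^\alpha\rho_j^t|\le C_{\alpha,t}\,\rho_j^t$ for every $\alpha$.

Moreover, $\nabla\log\rho_j^t(x)$ is the average of $\nabla\log\rho_j(x-w)$ with weights proportional to $\phi_t(w)\rho_j(x-w)$. So it differs from $\nabla\log\rho_j(x)$ by $O(\sqrt t)$, uniformly in $x$.

Since $K=k+1$, the map $g$ is a bijection onto the open simplex, and $g^{-1}$ is an affine function of the log-ratios of the class probabilities. Define
$$F'^{\mathcal S}=g^{-1}\big(\rho_1^t/\rho^t,\dots,\rho_K^t/\rho^t\big),$$
and let the other coordinates of $F'$ be those of $F$. Then $DF'-DF=O(\sqrt t)$. For small $t$, Hadamard's theorem shows that $F'$ is a diffeomorphism, and it satisfies the derivative bounds of Def. 1.

Take $\pi'=F'_\#\rho^t$, $g'=g$ and $\mu'=\mathcal N(0,\Sigma-tI)$. The joint density of the noiseless input and class $j$ is $\rho_j^t$, and $\rho_j^t*\mu'=\rho_j*\mu$. So the model fits. The laws $p'(x|\cdot)$ and $p(x|\cdot)$ have different covariances, so it is not semantic-identified.

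**(ii)** Put $x_0=f(0)$ and $n=\partial_{v_1}f(0)\ne0$. If $F'^{\mathcal S}\circ f$ does not depend on $v$, then $\partial_n(\rho_1^t/\rho^t)(x_0)=0$. Equivalently,
$$\iint\big(h_1(z)-h_1(z')\big)\,n\cdot(z-z')\,\phi_t(x_0-z)\phi_t(x_0-z')\,\rho(z)\rho(z')\,dz\,dz'=0 .$$
The left side is an $L^1$-continuous quadratic form in $\rho$, with a continuous symmetric kernel that is not identically zero.

Suppose that it vanished on a nonempty relatively open subset of the convex set $f_\#\mathcal P_L$. Being a polynomial along segments, it would vanish on the whole set, and by polarization on its linear span. That span contains $C_c^\infty$, by Step 1 of Lemma 11. This contradicts the nonvanishing of the kernel. So the zero set is closed and nowhere dense.

**(iii)** The construction requires only that $t$ be small in terms of $f,g,L$ and that $tI\prec\Sigma$. So it applies with $\Sigma=2tI$. We have $H'=((H\rho)*\phi_t)/\rho^t$, and (11) gives, locally uniformly,
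$$H'-H=t\,\frac{\operatorname{div}(\rho^2\nabla H)}{2\rho^2}+O(t^{3/2}).$$
If the coefficient of $t$ vanished identically, integration by parts against $H$ would give $\int\rho^2|\nabla H|^2=0$. This is impossible, and the lower bound follows.

The densities $\rho^t$ stay in a fixed $\mathcal P_B$. Now differentiate $H'\rho^t=(H\rho)*\phi_t$ up to three times. The bounds on $H$ and $\rho$ control all terms except those of the form
$$\big\{[(H-H'(x))\,\partial^2\rho]*\partial\phi_t\big\}(x)\big/\rho^t(x).$$
These are also $O(1)$, because $|H(x-w)-H'(x)|\le C(|w|+\sqrt t)$. ∎

**The example in Remark (2).** Take the mechanism (2), $g(s)=\operatorname{softmax}(0,s,2s)$, $\mu=\mathcal N(0,I)$, and any product prior $\pi_1(s)\pi_2(v)$ in $\mathcal P_L$.

Write $\varepsilon=\xi e_1+\varepsilon'$ with independent Gaussian terms and $\xi\sim\mathcal N(0,\frac12)$. Since $f(s,v)+\xi e_1=f(s+\xi,v)$, the same data arise from the semantic factor $s'=s+\xi$, the noise $\varepsilon'$ and the label mechanism
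$$g'(s')=\mathbb E[g(s)|s']=\frac{(g\pi_1)*\phi_{1/2}}{\pi_1*\phi_{1/2}}(s').$$
By independence, $y$ depends on $(s',v)$ only through $s'$. The derivatives of $g'$ are bounded, as in (i).

The derivative of the third coordinate of $g'$ is $2\operatorname{Cov}(s,g_3(s)\,|\,s')>0$, so $g'$ is injective. This CSG fits and has a different noise covariance, so it is not semantic-identified. ∎
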